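\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage{booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue!60!black]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE\bfseries How Much Can Experiments Improve\\Treatment Prioritization?\par}
\vspace{1em}
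\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
An organization without experimental data must choose whom to treat from predictions of what would happen without treatment. We determine exactly how much this can cost. Suppose the outcome is binary and the average effect is a nonnegative concave function of the predicted probability. This holds in every threshold model with log-concave noise and treatment shifts that are nonnegative and independent of the prediction. We construct one ranking, from the predictions alone, that matches ranking by the true effects at every capacity once it is given some extra capacity. The amount has a closed form, and it is the least possible for every distribution of predictions and every capacity. When people with the same prediction respond alike, matching the best 1{,}000 treatments takes 1{,}000 treatments plus the difference in predicted events between the 1{,}000 highest and the 1{,}000 lowest predictions. A similar formula holds under any bound on how unequally they respond. The construction uses shadow measures from martingale optimal transport. A simpler ranking pays at most a factor of two in capacity for not knowing the average effects, even under heavy-tailed symmetric noise. Finally, as an experiment grows, the best guarantee over all designs and estimators passes through three plateaus, whose heights we compute.

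\medskip
\noindent\textbf{Keywords:} treatment prioritization, value of experimentation, robust allocation, shadow measures
\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A retailer deciding who gets a reminder, or a clinic deciding who gets a follow-up call, usually has years of records on people who received neither. These records give each person a \textbf{baseline}, the probability of the desired outcome without treatment. They do not give the \textbf{effect}, the amount by which treatment raises that probability. The organization can run an experiment to learn about effects, or it can rank people by some function of their baselines and spend the money on more treatments.

\citet{fernandez2022experiments} separate two things the experiment could teach. It could \emph{fix the order}, by showing how the average effect varies with the baseline. They call this curve the \textbf{baseline-conditioned average treatment effect (BATE)}. It could also reveal differences among people who share a baseline, which they call \textbf{forgone heterogeneity}. In a \textbf{threshold model}, where treatment shifts a noisy index toward a threshold, they show that ranking by closeness to 50\% loses little when the noise is symmetric and everyone receives the same small shift. But the shape of the noise and the size of the shift are among the things an organization does not know before it experiments. \Cref{fig:curves} shows how much they matter. Three standard models put the largest effects at the highest baselines, at the lowest, and in between.

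\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=9cm, height=5.4cm, axis lines=left,
  xlabel={Baseline}, ylabel={Effect, relative to its maximum},
  domain=0:1, samples=120, ymin=0, ymax=1.05,
  legend pos=outer north east, legend cell align=left,
  legend style={font=\small, draw=none}, label style={font=\small},
  every axis plot/.append style={line width=1.2pt}]
\addplot[blue!70!black] {x};
\addlegendentry{Constant risk ratio}
\addplot[orange!80!black, dashed] {1-x};
\addlegendentry{Constant failure ratio}
\addplot[black!70, dotted] {4*x*(1-x)/(1+4*x)/0.382};
\addlegendentry{Odds ratio of 5}
\end{axis}
\end{tikzpicture}
\caption{\textbf{Standard models disagree about the order, but all are concave.} Treatment may multiply the probability of the outcome, the probability of its failure, or the odds.}
\label{fig:curves}
\end{figure}

\emph{Using only untreated data, can we tell how much any experiment could add?} No experiment can do better than an \textbf{oracle} who knows every effect. We therefore ask how many people must be treated, without an experiment, to be sure of matching an oracle who treats a fraction $u$ of the population. We assume that the BATE is nonnegative and concave in the baseline, as all three curves in \cref{fig:curves} are, and we take a bound on forgone heterogeneity as given.

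\emph{An exact answer.} Without forgone heterogeneity, the fraction that must be treated is
\[
u\,\{1+D(u)\},
\]
where $D(u)$ is the average baseline in the top fraction $u$ minus the average baseline in the bottom fraction $u$. If baselines run from 3\% to 20\%, then 17\% more treatments do at least as much good as any experiment, whatever the link and however strong the treatment. \Cref{thm:main} gives the formula under any bound on forgone heterogeneity. It is exact for each distribution of baselines and each capacity.

\emph{One ranking for all capacities.} There is no evident reason why the best allocations for different capacities should be nested. We show that they can be chosen that way, so that a single ranking attains the formula at every capacity at once. We call it \textbf{shadow prioritization}, after the construction from martingale optimal transport that defines it.

\emph{The size of the experiment.} The formula splits the value of experimentation into a part for each learning task. We show that the two parts become available at different experiment sizes, for all designs and estimators. Fixing the order takes about as much data as detecting the oracle's average effect. Learning what the baseline misses takes more, by a factor proportional to the number of segments that could respond differently. \Cref{tab:ladder} summarizes the results.

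\begin{table}[t]
\centering
\caption{\textbf{Three levels of knowledge.} The second column is the share of the oracle's value that can be guaranteed at capacity $u$ when no one's effect exceeds $\Gamma$ times the average at their baseline, and $\Gamma u\le1$. In the third, $n$ counts treated people, $\tau$ is a lower bound on the oracle's average effect, and $K$ is the number of segments at each baseline. The last row holds the number of distinct baselines fixed.}
\label{tab:ladder}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
What is known & Best guarantee & Experiment size \\
\midrule
Baselines & $1/[\Gamma\{1+D(\Gamma u)\}]$ & $n\tau^2\ll1$, including no experiment \\
Baselines and the BATE & $1/\Gamma$ & $1\ll n\tau^2\ll K$ \\
Every effect & $1$ & $n\tau^2\gg K$ \\
\bottomrule
\end{tabular}
\end{table}

% =====================================================================
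\section{Treatment Prioritization}\label{sec:setup}
% =====================================================================

We use the notation of \citet{fernandez2022experiments}. A person with characteristics $X$ has baseline $\theta=\theta(X)\in(0,1)$ and effect $\beta=\beta(X)\in[0,1-\theta]$, so that the outcome has probability $\theta+\beta$ under treatment. The BATE is $m_\theta=\E[\beta\mid\theta]$. Baselines and their distribution $P$ are known. The distribution is arbitrary and may have atoms.

\subsection{Measuring Prioritization}

An \textbf{allocation} gives each person a probability $\pi\in[0,1]$ of being treated. Its size is $\E[\pi]$ and its value is $\E[\beta\pi]$. For a score $S$, let $V(u;S)$ be the value of treating its top fraction $u$, with ties broken at random. An allocation or score is \textbf{experiment-free} if it depends only on a person's baseline and on an independent lottery.

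For an integrable $A\ge0$ with quantile function $Q_A$, the total of its largest fraction $u$ of values is
\begin{equation}\label{eq:H}
H_A(u)=\max_{0\le\pi\le1,\ \E[\pi]=u}\E[A\pi]=\int_0^uQ_A(1-s)\,ds=\inf_{c\ge0}\big\{cu+\E[(A-c)_+]\big\}.
\end{equation}
This is continuous, concave, and nondecreasing in $u$. It is subadditive in $A$, and $|H_A(u)-H_B(u)|\le\E|A-B|$. The oracle's value is $V(u;\beta)=H_\beta(u)$.

\subsection{Concavity and Forgone Heterogeneity}\label{sec:assumptions}

Some restriction on the BATE is needed. If it could be concentrated on any narrow range of baselines, an experiment-free allocation would have to treat everyone to be sure of matching the oracle.

\begin{assumption}[Concave BATE]\label{ass:concave}
There is a concave function $h:(0,1)\to[0,\infty)$ with $m_\theta=h(\theta)$.
\end{assumption}

In a threshold model, $\theta=F(\mu)$ and $\theta+\beta=F(\mu+\delta)$. Here $\mu(X)$ is a systematic index, $\delta(X)\in[0,\infty]$ is the treatment shift, and the \textbf{link} $F$ is a CDF with density $f$.

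\begin{proposition}[Threshold models are concave]\label{prop:concave}
If $f$ is log-concave and $\delta$ is independent of $\mu$, then \cref{ass:concave} holds.
\end{proposition}

This is the familiar connection between log-concavity and monotone likelihood ratios. It covers the logit, probit, and complementary log-log links, with shifts of any size and any distribution. Since averages of concave functions are concave, the link may also vary across people, independently of their baselines.

We describe forgone heterogeneity by a reference variable $Z\ge0$ with mean one, independent of $\theta$. It represents the most that effects can be spread around their BATE, in relative terms.

\begin{assumption}[Bounded forgone heterogeneity]\label{ass:forgone}
Among people with the same baseline, the fraction $x$ with the largest effects accounts for at most a share $H_Z(x)$ of the total effect, for every $x\in[0,1]$.
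\end{assumption}

Every continuous, concave, nondecreasing function running from $0$ to $1$ is $H_Z$ for some $Z$. Three choices are useful.
\begin{itemize}
\item \emph{No forgone heterogeneity.} Take $Z=1$. With this choice our results also compare a ranking with ranking by the true BATE, however large forgone heterogeneity is.
\item \emph{Bounded ratio.} If $\beta\le\Gamma m_\theta$, take $Z=\Gamma$ with probability $1/\Gamma$ and $Z=0$ otherwise. Then $H_Z(x)=\min\{1,\Gamma x\}$.
\item \emph{Bounded variance.} If $\Var(\beta\mid\theta)\le r^2m_\theta^2$, the Cauchy--Schwarz inequality lets us take $H_Z(x)=\min\{1,\,x+r\sqrt{x(1-x)}\}$.
\end{itemize}
Given $P$ and $Z$, a population is \textbf{admissible} if its baselines have distribution $P$ and it satisfies both assumptions.

\subsection{Related Work}\label{sec:related}

Empirical comparisons of ranking by baselines and ranking by estimated effects include \citet{ascarza2018}, \citet{sharma2024comparing}, and \citet{athey2025}; \citet{kent2020path} discuss the clinical counterpart. The closest theory is that of \citet{fernandez2022experiments}, from whom we take the model and the two learning tasks. Their guarantee without an experiment is an additive bound for a common shift, symmetric noise, and an index with bounded density, and it is informative when the shift is small. Their experiment sizes concern particular estimators. Our guarantees are relative to the oracle's value, need no knowledge of the link or the shift, and come with matching limits on all procedures.

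Measuring information in units of an extra resource goes back to \citet{bulow1996auctions}, who compared an optimal auction with a simple one that has one more bidder. Concave revenue curves give factor-two guarantees in that literature \citep{dhangwatnotai2015revenue}, and our \cref{thm:two} is in the same spirit. For targeting, \citet{perdomo2024relative} and \citet{fischer2025value} compare marginal improvements in prediction with marginal expansions of access in Gaussian models. \citet{casacuberta2026good} show that coarse effect estimates and flexible budgets reduce the data needed for allocation, with sample sizes proportional to the number of groups. To our knowledge, no earlier work finds the least capacity that replaces knowledge of effects, or a ranking that attains it. Randomizing treatment to hedge against ambiguity is an idea of \citet{manski2009diversified}, and the contrast between our two extreme models goes back to \citet{sheps1958}.

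Our main tool is the shadow of one measure in another \citep{beiglbock2016problem, beiglbock2021shadow}, in the envelope form of \citet{beiglbock2022potential}. That shadows are nested is their result; we include a short proof. The new steps are the choice of the measure whose shadow we take and the proof that this shadow outperforms the oracle for every concave BATE.

\Cref{sec:main} gives the exact formula and the ranking. \Cref{sec:two} drops log-concavity. \Cref{sec:size} adds experiments. Proofs are in \cref{app:proofs}.

% =====================================================================
\section{Prioritizing Without an Experiment}\label{sec:main}
% =====================================================================

\subsection{Two Populations Set the Price}

Consider the two straight lines in \cref{fig:curves}. In one population, effects are proportional to $\theta Z$. An experiment-free allocation matches the oracle there only if $\E[\theta\pi]\ge H_{\theta Z}(u)$. In the other, effects are proportional to $(1-\theta)Z$, and matching the oracle requires $\E[(1-\theta)\pi]\ge H_{(1-\theta)Z}(u)$. Untreated data cannot tell the two populations apart. The left sides add up to the size of the allocation, so that size must be at least
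\begin{equation}\label{eq:lambda}
\lambda(u)=H_{\theta Z}(u)+H_{(1-\theta)Z}(u).
\end{equation}
The function $\lambda$ is concave and rises from $\lambda(0)=0$ to $\lambda(1)=1$.

This argument ignores every other concave curve, and it treats each capacity separately. Our main result is that neither omission costs anything.

\begin{samepage}
\begin{theorem}[The exact value of knowing effects]\label{thm:main}
Fix any distribution of baselines $P$ and any reference variable $Z$.
\begin{enumerate}[label=(\alph*)]
\item There is an experiment-free score $S^*$ such that, in every admissible population,
\[
V\big(\lambda(u);S^*\big)\ge V(u;\beta)\qquad\text{for all }u\in(0,1].
\]
\item There is an experiment-free score $S^\dagger$ such that, in every admissible population,
\[
V(u;S^\dagger)\ge\frac{u}{\lambda(u)}\,V(u;\beta)\qquad\text{for all }u\in(0,1].
\]
\item Neither bound can be improved at any $u$. An experiment-free allocation with value at least $\gamma V(u;\beta)$ in every admissible population has size at least $\gamma\lambda(u)$. This remains true if we consider only admissible populations generated by the threshold models of \cref{prop:concave}.
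\end{enumerate}
\end{theorem}
\end{samepage}

Part (a) prices knowledge of effects in treatments: it is worth at most $\lambda(u)-u$. Part (b) is for organizations that cannot expand capacity. The populations behind part (c) have arbitrarily small average effects, so knowing that a treatment is weak does not by itself lower the price.

\subsection{Shadow Prioritization}\label{sec:shadow}

Picture the oracles of the two extreme populations working down their rankings side by side. At depth $s$, they treat people worth
\begin{equation}\label{eq:AB}
A(s)=Q_{\theta Z}(1-s)\qquad\text{and}\qquad B(s)=Q_{(1-\theta)Z}(1-s).
\end{equation}
To keep pace with both, we must add $A(s)+B(s)$ people for each person they add, and these people must have average baseline
\[
c(s)=\frac{A(s)}{A(s)+B(s)}.
\]
There may be no one left whose baseline is $c(s)$. Shadow prioritization then takes the nearest unranked people on either side, in the proportions that give the right average. The ranking does not simply grow one interval of baselines, because the target $c(s)$ can move in either direction as $s$ grows.

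Two things could go wrong. We could run out of people on one side of a target. And replacing people at the target by people on both sides loses value when the BATE is strictly concave, while an allocation of size $\lambda(u)$ has no capacity to spare. To deal with both, we describe an allocation by its value under each \textbf{tent}
\begin{equation}\label{eq:tent}
G(a,p)=\min\{(1-a)p,\ a(1-p)\},
\end{equation}
a piecewise linear function of the baseline $p$ that peaks at $a$. If $\nu$ is the measure giving the baselines of those treated, its \textbf{tent curve} is $U_\nu(a)=\int G(a,p)\,\nu(dp)$. This curve is concave, and $\nu=-U_\nu''$. A higher tent curve means a higher value under every nonnegative concave BATE.

If we could always treat people exactly at the targets, our tent curve after depth $u$ would be
\begin{equation}\label{eq:target}
T_u(a)=\int_0^u\min\{(1-a)A(s),\ aB(s)\}\,ds.
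\end{equation}
The people left over would have tent curve $U_P-T_u$. This function need not be concave, because the targets may ask for people who do not exist. We replace it by its least concave majorant on $[0,1]$, written $\cav$, and define
\begin{equation}\label{eq:shadow}
\Phi_u=U_P-\cav(U_P-T_u),\qquad\sigma_u=-\Phi_u''.
\end{equation}
Shadow prioritization $S^*$ is the ranking whose top fraction $\lambda(u)$ has baselines $\sigma_u$. The score $S^\dagger$ treats each of those people with probability $u/\lambda(u)$ at capacity $u$. When $P$ and $Z$ take finitely many values, \eqref{eq:shadow} agrees with the step-by-step description above \citep[Example~4.7 and Theorem~4.8]{beiglbock2016problem}. Our proofs use only \eqref{eq:shadow}.

The construction works because of whom the oracle leaves out. Let $w_u(a)$ be the oracle's value when effects are $G(a,\theta)Z$. Each of the oracle's possible allocations leaves out a group with a concave tent curve, and the oracle picks the lowest such curve at $a$. So $U_P-w_u$ is concave. It also lies above $U_P-T_u$, because the ideal targets are at least as good as the oracle. The least concave majorant cannot rise above it, which gives $\Phi_u\ge w_u$.

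\subsection{An Example}

Suppose 15 people each have baselines of 20\%, 40\%, and 80\%, and $Z=1$. The two oracles begin with people worth $0.8$ to each of them, so our first block has $15\times1.6=24$ people with an average baseline of 50\%. It takes 2 people from the first group, all 15 from the second, and 7 from the third. Under every nonnegative concave BATE, these 24 people gain at least as much as the best 15, and no lottery that treats fewer than 24 on average has this property.

Next, both oracles treat the middle group, worth $0.4$ and $0.6$. We need 15 people averaging 40\%, but that group is used up, so we take 10 from the first group and 5 from the third. The 39 people now ranked match the best 30. The last block needs $15\times0.4=6$ people averaging 50\%, and exactly 3 remain in each outer group.

\subsection{What the Formula Says}\label{sec:formula}

Recall that $D(u)$ is the gap in average baseline between the top and bottom fractions $u$. Write $\bar\theta=\E[\theta]$, and let AUC be the area under the ROC curve of the baseline as a predictor of the untreated outcome.

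\begin{corollary}[Reading the formula]\label{cor:formula}
Let $v=H_Z(u)$.
\begin{enumerate}[label=(\alph*)]
\item Ranking by the true BATE matches the oracle with capacity $v$ in every admissible population, and no smaller capacity suffices.
\item We have $v\le\lambda(u)\le v\{1+D(v)\}\le2v$. The middle inequality is an equality when $Z=1$ and under the bounded-ratio choice of $Z$.
\item The ratio $\lambda(u)/u$ is nonincreasing in $u$.
\item If $Z=1$, then $\lambda(u)-u\le\min\{\bar\theta,1-\bar\theta\}$ and
$\int_0^1\{\lambda(u)-u\}\,du=\bar\theta(1-\bar\theta)(2\,\mathrm{AUC}-1)$.
\item If $P$ is symmetric about $1/2$, then $S^*$ ranks by closeness to 50\%.
\end{enumerate}
\end{corollary}

Parts (a) and (b) divide the price between the two learning tasks. Learning what the baseline misses accounts for $v-u$, and fixing the order accounts for $\lambda(u)-v$. Part (c) says that narrow campaigns have the most to gain in relative terms, for every distribution of baselines. Part (e) gives ranking by closeness to 50\% a justification that does not depend on small shifts or symmetric noise.

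\begin{table}[t]
\centering
\caption{\textbf{The most that fixing the order can be worth.} The three populations in the running example of \citet{fernandez2022experiments}, each with ten equally likely baselines evenly spaced in log-odds. The benchmark is ranking by the true BATE.}
\label{tab:example}
\vspace{4pt}
\small
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
& \multicolumn{3}{c}{Extra treatments, $D(u)$} & \multicolumn{3}{c}{Guarantee, $1/\{1+D(u)\}$} \\
\cmidrule(lr){2-4}\cmidrule(l){5-7}
Baselines & $u=0.1$ & $0.5$ & $0.8$ & $u=0.1$ & $0.5$ & $0.8$ \\
\midrule
3\% to 20\% & 17\% & 9\% & 4\% & 85\% & 92\% & 96\% \\
60\% to 95\% & 35\% & 19\% & 8\% & 74\% & 84\% & 93\% \\
10\% to 80\% & 70\% & 42\% & 16\% & 59\% & 70\% & 86\% \\
\bottomrule
\end{tabular}
\end{table}

\Cref{tab:example} evaluates the formula in three populations. Part (d) gives a bound from even less information. In the advertising experiment studied by \citet{fernandez2022experiments}, 3.8\% of control users visit the site. If the BATE there is concave, fixing the order is worth at most 3.8 percentage points of capacity. A campaign that reaches half of the users can then secure about 93\% of the value of the true BATE ranking with no experiment.

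The lower bound in \cref{thm:main}(c) uses asymmetric links. When all baselines are at most 50\% and $Z=1$, symmetric links give the same bound. With Laplace noise and a common shift, $\beta/\delta\to\theta$ as $\delta\to0$ and $\beta\to1-\theta$ as $\delta\to\infty$, which are again the two extreme populations.

% =====================================================================
\section{When the Noise Has Heavy Tails}\label{sec:two}
% =====================================================================

\citet{fernandez2022experiments} require the noise density to be symmetric and decreasing away from zero. This allows heavy tails, and then the BATE need not be concave. The factor of two in \cref{cor:formula}(b) survives, and a simpler ranking attains it.

The ranking treats a range of baselines whose \emph{average} is 50\%. Give each person a quantile level $s\in(0,1)$ with $\theta=Q_\theta(s)$, using the lottery within ties, and let $s_0=\mathbb P(\theta<1/2)$. \textbf{Balanced prioritization}, $S^{\mathrm{bal}}$, treats people in increasing order of
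\begin{equation}\label{eq:psi}
\Psi(s)=\int_{s_0}^s\{Q_\theta(r)-1/2\}\,dr\ \ge0.
\end{equation}
This is the total distance from 50\% of everyone between the person and 50\%. The treated range grows on both sides, keeping its average at 50\%, until one side runs out.

\begin{samepage}
\begin{theorem}[Twice the capacity is enough]\label{thm:two}
Suppose \cref{ass:forgone} holds. Suppose also that either \cref{ass:concave} holds, or the population follows a threshold model in which $\delta$ is independent of $\mu$ and $f$ is continuous, symmetric, and strictly decreasing in $|z|$.
\begin{enumerate}[label=(\alph*)]
\item For every $u\in(0,1]$, $\ V\big(\min\{1,2H_Z(u)\};S^{\mathrm{bal}}\big)\ge V(u;\beta)$.
\item For $Z=1$ and any $u\le1/2$, no experiment-free rule achieves a factor below two for all $P$, even if the link is known to be logistic and the shift is known to be common. In that same model, ranking by the baseline in either direction, or by closeness to 50\%, can obtain an arbitrarily small share of $V(u;\beta)$ at capacity $u$.
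\end{enumerate}
\end{theorem}
\end{samepage}

Balanced prioritization does not depend on $Z$. It differs from ranking by closeness to 50\% most clearly when there are two distant groups, one on each side of 50\%. Closeness puts the nearer group entirely first, although the other may respond far more. Balancing treats some of each.

% =====================================================================
\section{How Large Must the Experiment Be?}\label{sec:size}
% =====================================================================

We now allow an experiment and ask when the guarantee starts to rise. Each person has a baseline and belongs to one of $K$ equally likely \textbf{segments}, independent of the baseline. Effects may depend on both. A \textbf{procedure} treats $n$ people in turn, choosing each person's baseline and segment in light of the outcomes so far. Given these choices, each outcome is a new Bernoulli draw with mean $\theta+\beta$. Controls would add nothing, since baselines are known. The procedure then chooses an allocation of size $u$, which may depend on baselines and segments.

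No finite experiment can learn about arbitrarily weak treatments, so we suppose the oracle's average effect is at least $\tau$. The best guarantee is
\[
\rho_n=\sup_{\text{procedures}}\ \inf_{\substack{\text{admissible populations}\\ V(u;\beta)\ge\tau u}}\ \frac{\text{expected value of the allocation}}{V(u;\beta)}.
\]

\begin{samepage}
\begin{theorem}[Three plateaus]\label{thm:size}
Suppose baselines lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. Suppose $Z$ is uniform on a list of $k$ numbers with maximum $\bar z$, and $k$ divides $K$. Let $0<\tau\le\kappa^2/\bar z$ and $N=n\tau^2$. There is a constant $C$, depending only on $u$, $\kappa$, $k$, and $\bar z$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\frac{u}{\lambda(u)}\le\rho_n\le\frac{u}{\lambda(u)}+C\sqrt N$;
\item if $N\ge3$, then $\displaystyle\frac{u}{H_Z(u)}-C\,\frac{(\log N)^{3/2}}{\sqrt N}\le\rho_n\le\frac{u}{H_Z(u)}+C\sqrt{\frac NK}$;
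\item if $P$ is uniform on $M$ baselines and $n\ge1$, then $\displaystyle\rho_n\ge1-C\sqrt{MK/N}$.
\end{enumerate}
\end{theorem}
\end{samepage}

By part (a), an experiment much too small to detect an effect of size $\tau$ barely improves on the guarantee of shadow prioritization. By part (b), an experiment that detects such an effect comfortably is enough to fix the order. It needs no model of the link or the shifts, and its size does not depend on how many baselines or segments there are. The guarantee then stays almost flat until $N$ is comparable to $K$, whichever estimator is used.

The procedure behind part (b) searches along one dimension. Under a concave BATE, the best use of the baseline is to treat a window of consecutive baselines. The value of a window of given size turns out to be a concave function of its average baseline, for every $P$. A few rounds of comparisons between two windows therefore locate a good one.

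% =====================================================================
\section{Discussion}\label{sec:discussion}
% =====================================================================

Untreated data cannot say which ranking is best, but under concavity they say exactly how much not knowing can cost. An organization can compute $\lambda(u)$ before it collects any experimental data. If treating an additional fraction $\lambda(u)-u$ of the population costs less than the experiment, then the extra treatments are the cheaper way to obtain at least the same total effect. \Cref{tab:map} lists our conclusions with the conditions behind them.

\begin{table}[t]
\centering
\caption{\textbf{Three conclusions and their limits.}}
\label{tab:map}
\vspace{4pt}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{5.2cm} >{\raggedright\arraybackslash}p{4.9cm} >{\raggedright\arraybackslash}p{5.0cm}@{}}
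\toprule
Conclusion & Reason & Limits \\
\midrule
One experiment-free ranking matches the oracle with the least possible capacity, at every capacity (\cref{thm:main}) & Two linear BATEs are the hardest cases, and the oracle's leftover value is concave & Needs nonnegative effects and a concave BATE; a known link may lower the price \\
Fixing the order is never worth more than doubling capacity (\cref{thm:two}) & A range with average baseline 50\% has at least half the effect of any baseline outside it & Needs concavity, or symmetric unimodal noise with shifts independent of the baseline \\
The two learning tasks pay off at different experiment sizes (\cref{thm:size}) & One is a search along a line, and the other has an unknown for each segment & Structure across segments can make the second task cheaper \\
\bottomrule
\end{tabular}
\end{table}

The guarantees degrade gradually when concavity fails. If $h(\theta)\le m_\theta\le\gamma h(\theta)$ for some concave $h\ge0$, the same proofs give parts (a) and (b) of \cref{thm:main} with the oracle's value divided by $\gamma$. Those proofs also never use that $\theta$ is a probability. They apply to an estimated baseline, or to any other score scaled to $(0,1)$, provided the two assumptions hold for that score.

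Our results concern the worst case and the total effect. In a given population an experiment may be worth much less than $\lambda(u)-u$. And no experiment-free ranking can promise a strict gain over random targeting in every admissible population, because the two extreme populations order people in opposite ways. An experiment also shows whether a treatment works at all, which we have assumed.

Two questions remain open. One is the exact price at all capacities when the link and a range for the shift are known. The other is the exact guarantee between the plateaus, where $N$ is of constant order or comparable to $K$.

% =====================================================================
\clearpage
\appendix
\counterwithin{lemma}{section}

% =====================================================================
\section{Proofs}\label{app:proofs}
% =====================================================================

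All measures describing baselines are on $(0,1)$. We write $\nu\le\sigma$ if $\sigma-\nu$ is a nonnegative measure.

\subsection{Tools}

The tent $G$ is symmetric in its arguments and is the Green function of $-d^2/da^2$ on $(0,1)$. For a finite measure $\nu$, the tent curve $U_\nu$ is therefore continuous and concave on $[0,1]$, vanishes at both ends, and has $-U_\nu''=\nu$ in the sense of distributions. We also use the standard representation of a concave $h\ge0$ on $(0,1)$:
\begin{equation}\label{eq:green}
h(p)=h(0+)(1-p)+h(1-)\,p+\int G(a,p)\,(-h'')(da).
\end{equation}
In particular, a continuous concave $\Phi$ on $[0,1]$ that vanishes at both ends is the tent curve of $-\Phi''$.

\begin{lemma}[Tent curves]\label{lem:tent}
For any measure $\nu$,
\begin{equation}\label{eq:slopes}
\lim_{a\downarrow0}\frac{U_\nu(a)}{a}=\int(1-p)\,\nu(dp),\qquad\lim_{a\uparrow1}\frac{U_\nu(a)}{1-a}=\int p\,\nu(dp).
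\end{equation}
If $\sigma$ and $\nu$ are finite and $U_\sigma\ge U_\nu$, then $\int h\,d\sigma\ge\int h\,d\nu$ for every concave $h\ge0$.
\end{lemma}

\begin{proof}
As $a\downarrow0$, $G(a,p)/a$ increases to $1-p$. As $a\uparrow1$, $G(a,p)/(1-a)$ increases to $p$. Monotone convergence gives \eqref{eq:slopes}. By \eqref{eq:green} and Tonelli's theorem,
\[
\int h\,d\nu=h(0+)\int(1-p)\,\nu(dp)+h(1-)\int p\,\nu(dp)+\int U_\nu(a)\,(-h'')(da).
\]
The coefficients and the measure $-h''$ are nonnegative. By \eqref{eq:slopes}, none of the three terms decreases when $\nu$ is replaced by $\sigma$.
\end{proof}

For a continuous $\phi$ on $[0,1]$, the least concave majorant $\cav\phi$ is continuous, equals $\phi$ at $0$ and $1$, and is affine on every interval where it exceeds $\phi$. The next lemma is a form of the envelope lemmas of \citet{beiglbock2022potential}. The test for concavity in its proof is also used by \citet{beiglbock2016problem}.

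\begin{lemma}[Envelopes]\label{lem:envelope}
If $\phi$ and $g$ are continuous on $[0,1]$ and $g$ is concave, then $\Delta=\cav(\phi+g)-\cav\phi$ is concave.
\end{lemma}

\begin{proof}
We first show that at each $x\in(0,1)$, some line through $(x,\Delta(x))$ lies above $\Delta$ near $x$. If $\cav\phi(x)>\phi(x)$, then $\cav\phi$ is affine near $x$, so $\Delta$ is concave near $x$ and has such a line. Suppose instead that $\cav\phi(x)=\phi(x)$. Then $\Delta(x)\ge g(x)$. But $\cav\phi+g$ is a concave majorant of $\phi+g$, so $\Delta\le g$ everywhere. Hence $\Delta(x)=g(x)$, and a supporting line of $g$ at $x$ will do.

Now suppose $\Delta$ is not concave. After subtracting an affine function, there is an interval on which $\Delta$ vanishes at both ends and has a negative minimum. Let $x$ be the leftmost minimizer. The line found above must be flat, since otherwise $\Delta$ would fall below its minimum on one side of $x$. Then $\Delta\le\Delta(x)$ near $x$, so there are minimizers to the left of $x$, a contradiction.
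\end{proof}

\begin{lemma}[Nested allocations form a ranking]\label{lem:nested}
Let $(\sigma_u)_{u\in[0,1]}$ be nondecreasing measures with $\sigma_0=0$ and $\sigma_1=P$, and suppose their total mass $\ell(u)$ is continuous. Then there is an experiment-free score $S$ with $V(\ell(u);S)=\int h\,d\sigma_u$ for all $u$, in every population with $m_\theta=h(\theta)$.
\end{lemma}

\begin{proof}
The function $(p,u)\mapsto\sigma_u((0,p])$ is the joint CDF of a pair $(\theta,J)$ with $\theta\sim P$. Use the lottery to draw $J$ from its conditional distribution given $\theta$, and set $S=-J$. Since $J$ has the continuous CDF $\ell$, the top fraction $\ell(u)$ is $\{J\le u\}$ up to a null set. Since $J$ is independent of $\beta$ given $\theta$, its value is $\E[h(\theta)\mathbf 1\{J\le u\}]=\int h\,d\sigma_u$.
\end{proof}

For a function $\pi(\theta,Z)\in[0,1]$, define the measure $\nu_\pi(E)=\E[Z\pi\,\mathbf 1\{\theta\in E\}]$, and let $\mathcal N_u=\{\nu_\pi:\E[\pi]=u\}$. Every $\nu\in\mathcal N_u$ has mass at most $H_Z(u)$. It also satisfies $\nu\le P$, because $\E[Z\mid\theta]=1$.

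\begin{lemma}[The oracle's value]\label{lem:oracle}
For every bounded measurable $h\ge0$,
\begin{equation}\label{eq:oracle}
H_{h(\theta)Z}(u)=\max_{\nu\in\mathcal N_u}\int h\,d\nu\le H_{h(\theta)}\big(H_Z(u)\big).
\end{equation}
If $m_\theta=h(\theta)$ and \cref{ass:forgone} holds, then $V(u;\beta)\le H_{h(\theta)Z}(u)$.
\end{lemma}

\begin{proof}
The equality restates \eqref{eq:H}. For the inequality, $d\nu/dP$ is an allocation of size at most $H_Z(u)$. For the last claim, any integrable $A\ge0$ has $\E[(A-c)_+]=\max_x\{H_A(x)-cx\}$. Applying this given $\theta$, \cref{ass:forgone} yields
\[
\E[(\beta-c)_+\mid\theta]\le\max_x\{h(\theta)H_Z(x)-cx\}=\E[(h(\theta)Z-c)_+\mid\theta].
\]
Take expectations and use the last expression in \eqref{eq:H}.
\end{proof}

\subsection{Proofs for \texorpdfstring{\cref{sec:setup}}{Section 2}}

\begin{proof}[Proof of \cref{prop:concave}]
For a fixed shift $d\in[0,\infty)$, let $h_d(p)=F(F^{-1}(p)+d)-p\ge0$. A log-concave density is bounded, and it is positive and continuous inside its support. So $h_d$ is locally Lipschitz on $(0,1)$, with derivative $f(z+d)/f(z)-1$ at $z=F^{-1}(p)$ almost everywhere. Log-concavity makes this derivative nonincreasing in $z$, so $h_d$ is concave. So is $h_\infty(p)=1-p$. By independence, $m_\theta=h(\theta)$ with $h(p)=\E[h_\delta(p)]$, which is concave.
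\end{proof}

\subsection{Proofs for \texorpdfstring{\cref{sec:main}}{Section 3}}

\begin{proof}[Proof of \cref{thm:main}]
(a) Define $T_u$ and $\Phi_u$ by \eqref{eq:target} and \eqref{eq:shadow}, and let
\[
w_u(a)=H_{G(a,\theta)Z}(u)=\max_{\nu\in\mathcal N_u}U_\nu(a).
\]
The functions $T_u$ and $\Phi_u$ are continuous and vanish at $a=0$ and $a=1$.

\emph{Step 1: the targets match the oracle.} The variable $G(a,\theta)Z$ is at most $(1-a)\theta Z$ and at most $a(1-\theta)Z$. Its quantile at level $1-s$ is therefore at most $\min\{(1-a)A(s),aB(s)\}$. Integrating over $s\in(0,u)$ gives $w_u\le T_u$.

\emph{Step 2: so does the shadow.} Since $\nu\le P$ for each $\nu\in\mathcal N_u$,
\[
U_P-w_u=\min_{\nu\in\mathcal N_u}U_{P-\nu}
\]
is a pointwise minimum of concave functions, and hence concave. By Step 1 it is a majorant of $U_P-T_u$. Therefore $U_P-T_u\le\cav(U_P-T_u)\le U_P-w_u$, that is,
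\begin{equation}\label{eq:sandwich}
w_u\le\Phi_u\le T_u.
\end{equation}

\emph{Step 3: the shadows are nested and exhaust the population.} For $u<u'$, the function $g=T_{u'}-T_u$ is an integral of concave functions and so is concave. \Cref{lem:envelope} with $\phi=U_P-T_{u'}$ shows that
\[
\Phi_{u'}-\Phi_u=\cav(U_P-T_u)-\cav(U_P-T_{u'})
\]
is concave. We have $\Phi_0=0$, because $T_0=0$ and $U_P$ is concave. At $u=1$, we have $w_1=U_P$, so $U_P-T_1\le0$ by Step 1. This function vanishes at both ends, so its least concave majorant is zero and $\Phi_1=U_P$. It follows that each $\Phi_u$ is concave, that $\Phi_u=U_{\sigma_u}$, and that the measures $\sigma_u=-\Phi_u''$ increase from $0$ to $P$.

\emph{Step 4: the shadow has size $\lambda(u)$.} As $a\downarrow0$, $G(a,\theta)Z/a$ increases to $(1-\theta)Z$, so $w_u(a)/a\to H_{(1-\theta)Z}(u)$. Also, $T_u(a)/a\le\int_0^uB(s)\,ds=H_{(1-\theta)Z}(u)$. By \eqref{eq:sandwich} and \eqref{eq:slopes}, $\int(1-p)\,\sigma_u(dp)=H_{(1-\theta)Z}(u)$. The same argument at $a\uparrow1$ gives $\int p\,\sigma_u(dp)=H_{\theta Z}(u)$. Adding the two, $\sigma_u$ has mass $\lambda(u)$.

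\emph{Step 5: the ranking.} Let $S^*$ be the score that \cref{lem:nested} gives for $(\sigma_u)$. It depends only on $P$ and the distribution of $Z$. Take an admissible population with BATE $h$. By \eqref{eq:sandwich}, $U_{\sigma_u}\ge U_\nu$ for every $\nu\in\mathcal N_u$. \Cref{lem:tent,lem:oracle} then give
\[
V(\lambda(u);S^*)=\int h\,d\sigma_u\ge\max_{\nu\in\mathcal N_u}\int h\,d\nu\ge V(u;\beta).
\]

(b) Since $\lambda$ is concave with $\lambda(0)=0$ and $\lambda(1)=1$, the ratio $u/\lambda(u)$ is nondecreasing on $(0,1]$ and ends at one. The measures $\{u/\lambda(u)\}\sigma_u$ therefore increase to $P$, and they have mass $u$. Let $S^\dagger$ be the score from \cref{lem:nested}. Then $V(u;S^\dagger)=\{u/\lambda(u)\}\int h\,d\sigma_u$, and Step 5 gives the bound.

(c) For $\phi(p)=p$ or $\phi(p)=1-p$, and $t>0$, consider the population with effects
\[
\beta_t=\min\{t\phi(\theta)Z,\ 1-\theta\}.
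\]
Both are threshold models as in \cref{prop:concave}. For $\phi(p)=p$, take $F(z)=\min\{e^z,1\}$ and $\delta=\log(1+tZ)$. For $\phi(p)=1-p$, take $F(z)=(1-e^{-z})_+$ and $\delta=-\log\{(1-tZ)_+\}$. So \cref{ass:concave} holds.

Given $\theta$, the effect $\beta_t$ is a multiple of $\min\{Z,b\}$ for some $b>0$. The ratio $\min\{z,b\}/z$ is nonincreasing in $z$, so the top fraction $x$ holds no larger a share of $\min\{Z,b\}$ than of $Z$. So \cref{ass:forgone} holds as well.

Let $\pi$ be experiment-free with $\E[\beta_t\pi]\ge\gamma H_{\beta_t}(u)$. As $t\downarrow0$, $\beta_t/t$ increases to $\phi(\theta)Z$ and so converges in mean. Since $Z$ has mean one and is independent of $(\theta,\pi)$, the limit gives $\E[\phi(\theta)\pi]\ge\gamma H_{\phi(\theta)Z}(u)$. Adding the inequalities for the two choices of $\phi$ gives $\E[\pi]\ge\gamma\lambda(u)$.
\end{proof}

\begin{proof}[Proof of \cref{cor:formula}]
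(a) \Cref{lem:oracle} gives $V(u;\beta)\le H_{h(\theta)}(v)=V(v;m_\theta)$. For necessity, use the populations $\beta_t$ above with $\phi=1$. Their BATE, $p\mapsto\E\min\{tZ,1-p\}$, is concave, so they are admissible. As $t\downarrow0$, $V(x;m_\theta)/t\to x$ for each $x$, while $V(u;\beta_t)/t\to v$.

(b) Subadditivity gives $v\le\lambda(u)$. By \eqref{eq:oracle}, $\lambda(u)\le H_\theta(v)+H_{1-\theta}(v)=v\{1+D(v)\}$, and $D\le1$. If $Z$ takes the values $0$ and $\Gamma$, then $H_{h(\theta)Z}(u)=H_{h(\theta)}(\min\{1,\Gamma u\})$, which gives equality. The case $Z=1$ is $\Gamma=1$.

(c) This follows from the concavity of $\lambda$ and $\lambda(0)=0$.

(d) We have $\lambda(u)-u\le H_\theta(u)\le\bar\theta$, because $H_{1-\theta}(u)\le u$. The bound $1-\bar\theta$ is symmetric. Let $\theta'$ be an independent copy of $\theta$. Then $\int_0^1H_\theta(u)\,du=\int_0^1sQ_\theta(s)\,ds=\E[\max\{\theta,\theta'\}]/2$, and likewise for $1-\theta$. So $\int_0^1\{\lambda(u)-u\}\,du=\E|\theta-\theta'|/2$. With ties counted as one half in the AUC,
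\[
\bar\theta(1-\bar\theta)(2\,\mathrm{AUC}-1)=\E[\theta(1-\theta')\sgn(\theta-\theta')]=\E|\theta-\theta'|/2.
\]

(e) By symmetry $A=B$, so $T_u(a)=\lambda(u)G(a,1/2)$. Let $\sigma\le P$ describe the fraction $\lambda(u)$ closest to $1/2$. It has mean $1/2$; let $[1-b,b]$ be the smallest closed interval carrying it. Jensen's inequality gives $U_\sigma\le T_u$, with equality for $a\notin(1-b,b)$, where the tent is affine on that interval. So $U_{P-\sigma}$ is a concave majorant of $U_P-T_u$ that agrees with it outside $(1-b,b)$. It is affine inside, where $P-\sigma$ has no mass. It is therefore the least concave majorant, and $\sigma_u=\sigma$.
\end{proof}

\subsection{Proofs for \texorpdfstring{\cref{sec:two}}{Section 4}}

\begin{lemma}[Mirror inequality]\label{lem:mirror}
Under either condition of \cref{thm:two}, $m_\theta=h(\theta)$ for a function $h\ge0$ such that, for $p\ne1/2$ and $q$ between $p$ and $1-p$,
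\begin{equation}\label{eq:mirror}
h(q)\ge h(p)\,\frac{1-p-q}{1-2p}.
\end{equation}
\end{lemma}

\begin{proof}
The right side is the line through $(p,h(p))$ and $(1-p,0)$, so the claim holds for concave $h\ge0$.

For the threshold model, \eqref{eq:mirror} is preserved by averaging over shifts, and an infinite shift gives the concave function $1-p$. So we may take a common finite shift $d$. The effect at index $z$ is the probability that the noise falls in $[z,z+d]$. For a symmetric unimodal density, this is a nonincreasing function of $|z+d/2|$. Let $z=F^{-1}(p)$ and $y=F^{-1}(q)$, so that $|y|\le|z|$.

If $|y+d/2|\le|z+d/2|$, then $h(q)\ge h(p)$, which implies \eqref{eq:mirror}. This is always the case when $p>1/2$. Otherwise $p<1/2$ and $y\ge z$, so $y+d/2>|z+d/2|$, and hence $y+d>-z$. Thus
\[
h(q)=F(y+d)-q\ge\max\{1-p,\ p+h(p)\}-q.
\]
The right side is affine in $q$. It is at least $h(p)$ at $q=p$ and at least zero at $q=1-p$. This gives \eqref{eq:mirror}.
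\end{proof}

\begin{proof}[Proof of \cref{thm:two}]
(a) Let $v=H_Z(u)$. If $2v\ge1$, everyone is treated. Otherwise, by \cref{lem:oracle}, it suffices to show $V(2v;S^{\mathrm{bal}})\ge H_{h(\theta)}(v)$. If $2v\le\mathbb P(\theta=1/2)$, everyone treated has baseline $1/2$, and \eqref{eq:mirror} gives $h(1/2)\ge h(p)/2$ for all $p$, which is enough.

In the remaining case, identify people with their quantile levels, and write $x(s)=Q_\theta(s)-1/2$ and $e(s)=h(Q_\theta(s))$. The treated set is an interval $I=\{\Psi\le t\}$ with $t>0$, endpoints $s_1<s_2$, and length $2v$. It satisfies $\int_Ix=\Psi(s_2)-\Psi(s_1)$. Take any level $s\notin I$. If $s>s_2$, then $x(s)>0$ and $\Psi(s_2)=t$, so $\int_Ix\ge0$. If $s<s_1$, then $x(s)<0$ and $\Psi(s_1)=t$, so $\int_Ix\le0$. In both cases the weight
\[
\ell(r)=\tfrac12\{1+x(r)/x(s)\}
\]
satisfies $\ell\le1$ on $I$ and $\int_I\ell\ge v$. Moreover, $e(r)\ge\ell(r)e(s)$ for $r\in I$. This is \eqref{eq:mirror} when $\ell(r)\ge0$, and it is trivial when $\ell(r)<0$.

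Let $O$ be any set of levels of measure $v$. Then
\[
\int_{I\setminus O}e\ \ge\ e(s)\int_{I\setminus O}\ell\ \ge\ e(s)\,\big(v-|I\cap O|\big)=e(s)\,|O\setminus I|.
\]
Averaging over $s\in O\setminus I$ gives $\int_{I\setminus O}e\ge\int_{O\setminus I}e$, which also holds if $O\setminus I$ is null. So $\int_Ie\ge\int_Oe$, and we maximize over $O$.

(b) Take two equally large groups with baselines $t^2$ and $1-t$, where $0<t<1/2$. With the logistic link, $\beta/\delta\to\theta(1-\theta)$ as $\delta\to0$, so the ratio of the first group's effect to the second's tends to $t(1+t)<2t$. As $\delta\to\infty$, $\beta\to1-\theta$, so the ratio of the second group's effect to the first's tends to $t/(1-t^2)<2t$. For each group, then, some finite shift makes its effect at most $2t$ times the other's.

An allocation that treats masses $x_1$ and $x_2$ of the two groups and matches the oracle under both shifts has $x_1+2tx_2\ge u$ and $x_2+2tx_1\ge u$. Its size is at least $2u/(1+2t)$. Each of the three named rankings puts one group entirely first, so under one of the two shifts it obtains at most $2t\,V(u;\beta)$ at capacity $u$. Let $t\to0$.
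\end{proof}

\subsection{Proofs for \texorpdfstring{\cref{sec:size}}{Section 5}}

A \emph{window} is the set of people whose quantile levels lie in an interval of length $u$. As the interval slides, the window's average baseline $c$ moves continuously over an interval $[c_-,c_+]\subset(0,1)$.

\begin{lemma}[Windows]\label{lem:window}
Suppose \cref{ass:concave} holds and baselines lie in $[\kappa,1-\kappa]$. The average effect in a window is a concave function $W(c)$ of its average baseline, with $\max_cW(c)=V(u;m_\theta)/u$. For all $c,c'\in[c_-,c_+]$,
\begin{equation}\label{eq:ratio}
W(c')\le W(c)\max\Big\{\frac{c'}{c},\ \frac{1-c'}{1-c}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Take a window with average baseline $c$ and average effect $W$, whose baselines span $[p_1,p_2]$. Let $\ell$ be the line that agrees with $h$ at $p_1$ and $p_2$, or a supporting line of $h$ if $p_1=p_2$. Then $h\ge\ell$ on $[p_1,p_2]$ and $h\le\ell$ outside $(p_1,p_2)$. So this window maximizes the average of $h-\ell$ among all sets of size $u$.

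Let $\Lambda=\ell+W-\ell(c)$. Any other window, with averages $c'$ and $W'$, then has $W'\le\Lambda(c')$, and $\Lambda(c)=W$. This shows that the average effect depends only on $c$ and has a supporting line at every $c$, so it is concave. Also, $W\ge\ell(c)$, and $\ell(0),\ell(1)\ge0$ because $h\ge0$. So $\Lambda(p)=\Lambda(0)(1-p)+\Lambda(1)p$ has nonnegative coefficients, which gives \eqref{eq:ratio}. Finally, $h\circ Q_\theta$ is nondecreasing and then nonincreasing, so some window is a best set of size $u$.
\end{proof}

\begin{proof}[Proof of \cref{thm:size}]
\emph{Upper bounds.} Divide the segments into $K/k$ blocks of size $k$. In each block, independently, assign the $k$ listed values of $Z$ to the segments in uniformly random order, and call the result $\omega=(\omega_1,\dots,\omega_K)$. For $\phi(p)$ equal to $p$, $1-p$, or $1$, let the effect in segment $j$ be
\[
\beta_{\phi,\omega}=\frac{\tau u}{H_{\phi(\theta)Z}(u)}\,\phi(\theta)\,\omega_j.
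\]
Since $H_{\phi(\theta)Z}(u)\ge\kappa u$, these effects are at most $\tau\bar z/\kappa\le\kappa\le1-\theta$. Each such population is admissible and has $V(u;\beta)=\tau u$.

Fix a procedure, and let $\mathbb P_0$ be the distribution of its full record, including its final allocation $\pi$, when all effects are zero. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(\theta+\beta)$ from $\mathrm{Bernoulli}(\theta)$ is at most $\beta^2/\{\theta(1-\theta)\}$. By the chain rule, the divergence of the record under $\beta_{\phi,\omega}$ from $\mathbb P_0$ is at most
\[
d=2N\bar z^2/\kappa^3.
\]

For (a), the ratio of the allocation's value to $\tau u$ lies in $[0,1]$. By Pinsker's inequality, its expectation changes by at most $\sqrt{d/2}$ if we draw the record from $\mathbb P_0$ instead. The allocation is then independent of $\omega$, so the expected ratio, averaged over $\omega$, is $\E_0[\phi(\theta)\pi]/H_{\phi(\theta)Z}(u)$. Now average over $\phi(p)=p$ and $\phi(p)=1-p$ with weights $H_{\phi(\theta)Z}(u)/\lambda(u)$. The result is $u/\lambda(u)$. An infimum is at most an average, so $\rho_n\le u/\lambda(u)+\sqrt{d/2}$.

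For (b), take $\phi=1$; the argument follows \citet{russo2016controlling}. Let $\pi_j$ be the fraction of segment $j$ that is treated. The ratio is $(u+\xi)/H_Z(u)$, where $\xi=K^{-1}\sum_j\pi_j(\omega_j-1)$. For a fixed allocation, $\xi$ is a sum of $K/k$ independent centered terms, one per block, each with a range of length at most $k/K$. If the record is drawn from $\mathbb P_0$ independently of $\omega$, Hoeffding's lemma gives $\log\E_0[e^{s\xi}]\le s^2k/(8K)$. The actual joint distribution of $\omega$ and the record has divergence at most $d$ from this independent one. The Donsker--Varadhan inequality gives $s\,\E[\xi]\le d+s^2k/(8K)$ for all $s>0$, so $\E[\xi]\le\sqrt{dk/(2K)}$. Since $H_Z(u)\ge u$,
\[
\rho_n\le\frac{u}{H_Z(u)}+\frac1u\sqrt{\frac{dk}{2K}}.
\]

\emph{Lower bound in (a).} Ignore the experiment and use \cref{thm:main}(b).

\emph{Lower bound in (b).} We use a standard search for the maximum of a concave function \citep{kiefer1953, agarwal2013stochastic}. Let $L=\lceil2\log N\rceil$ and $m=\lfloor n/(2L)\rfloor$. Since $\tau\le1/4$, we have $n\ge16N\ge2L$, so $m\ge n/(4L)$.

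Start with the interval $[c_-,c_+]$. In each of $L$ rounds, let $c_1\le c_2$ divide the current interval into thirds. For $i=1,2$, treat $m$ people drawn independently from a window with average baseline $c_i$, and let $\hat W_i$ be the average of their outcomes minus their baselines. If $\hat W_1<\hat W_2$, discard the left third. Otherwise, discard the right third.

Given the earlier rounds, the error $e=(\hat W_2-\hat W_1)-\{W(c_2)-W(c_1)\}$ has mean zero and variance at most $2/m$. Suppose we discard the left third. By concavity, $W$ is at most $W(c_1)+\{W(c_1)-W(c_2)\}_+$ there, and $W(c_1)-W(c_2)\le|e|$. Since $c_1$ is kept, the maximum of $W$ over the current interval falls by at most $|e|$. The other case is symmetric. So the final interval $[l,r]$ has $r-l\le(2/3)^L\le N^{-1/2}$ and
\[
\E\Big[\max_{[l,r]}W\Big]\ge\max_{[c_-,c_+]}W-L\sqrt{2/m}\ \ge\ \frac{V(u;m_\theta)}{u}-\sqrt{\frac{8L^3}{n}}.
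\]
Treat a window with average baseline $\hat c=r/(1+r-l)$, which lies in $[l,r]$. By \eqref{eq:ratio}, $\max_{[l,r]}W\le(1+r-l)W(\hat c)$. \Cref{lem:oracle} and the concavity of $H_{h(\theta)}$ give $V(u;m_\theta)\ge\{u/H_Z(u)\}V(u;\beta)$. Using $V(u;\beta)\ge\tau u$, we obtain
\[
\frac{u\,\E[W(\hat c)]}{V(u;\beta)}\ge\frac{u/H_Z(u)-\sqrt{8L^3/N}}{1+N^{-1/2}}\ge\frac{u}{H_Z(u)}-\frac{1+\sqrt{8L^3}}{\sqrt N}.
\]

\emph{Lower bound in (c).} If $n<MK$, then $MK/N>1$ and the bound is trivial for $C\ge1$. Otherwise, treat $\lfloor n/(MK)\rfloor\ge n/(2MK)$ people in each of the $MK$ cells. Rank the cells by $\hat\beta$, their treated mean minus their baseline. Let $\hat\pi$ be the resulting allocation and $\pi^*$ the oracle's. Since $\hat\pi$ maximizes estimated value, its loss is at most the population average of $(\beta-\hat\beta)(\pi^*-\hat\pi)$, and so at most the average of $|\beta-\hat\beta|$. Each estimate has variance at most $MK/(2n)$, so the expected loss is at most $\sqrt{MK/(2n)}$. Dividing by $V(u;\beta)\ge\tau u$ gives $\rho_n\ge1-u^{-1}\sqrt{MK/(2N)}$.
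\end{proof}

\end{document}
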